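# Range and computability of the convergence exponents of online AEMS2 planning

Claude

*Autonomous unpublished manuscript*

**Abstract—** The guarantee of the online planner AEMS2 for partially observable Markov decision processes is stated through a near-optimality exponent, which is known only for a few special structures. We ask which values this exponent can take, and whether it can be found from the model. For finite rational models with any fixed discount factor, the values are exactly the nonnegative upper limits of computable rational sequences. All of them occur when the only hidden variables are two binary switches that never change. As a consequence, no algorithm can estimate the exponent, even in the limit. We then consider the rate that AEMS2 actually attains, in problems where the optimal action always wins by a fixed margin, and characterize its possible values too. Given the margin, this rate is computable with one hidden switch and arbitrary sensors, but cannot be estimated with two.

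## I. Introduction

In a partially observable Markov decision process (POMDP), an agent collects rewards while receiving only indirect evidence about its state. Online planners choose each action by growing a tree of possible futures [2]. One of the most successful is Anytime Error Minimization Search 2 (AEMS2) [3], [4]. Páll, Tamás and Buşoniu [1], extending [5], bounded its error after $n$ expansions by roughly $n^{-1/\beta}$, where $\beta$ is the *near-optimality exponent* of the problem. They bounded $\beta$ for some models with independent observations. For a robot that monitors two hidden switches, they used the branching factor of a large tree as a numerical indicator of it.

Since $\beta$ is determined by a finite model, it is natural to ask which numbers can be near-optimality exponents, and whether enough computation will reveal the exponent of a given model.

Our first contribution answers both questions. The exponents are exactly the nonnegative numbers of the form $\limsup_e a_e$, with $(a_e)$ a computable rational sequence, and two static switches produce all of them (Theorem 8). No procedure converges to the exponent on all two-switch models (Corollary 9). These results hold for any leaf bounds that stay a positive distance apart, and we show that all such bounds give the same $\beta$.

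One might suspect that this difficulty comes from slack in the analysis, or from exact ties between actions. Our second contribution excludes both explanations. We determine the rate that AEMS2 actually attains when optimal actions win by a fixed margin (Theorem 5). This rate is computable with one switch (Theorem 6), while with two it is again impossible to estimate.

Related exponents appear in the upper bounds for many planners [5]–[8], and gap-dependent bounds are given in [9]. We know of no earlier study of the range or computability of these exponents. Many exact or undiscounted POMDP problems are undecidable [10], whereas in the models with a margin used here, the optimal policy itself is computable. Models with a static hidden state are multiple-environment MDPs [11], for which even undiscounted values can be approximated [12], [13]. Our characterization is modeled on Hochman and Meyerovitch's description of the entropies of multidimensional shifts of finite type [14]. From them we borrow the idea of allowing free choices at marked positions whose density a machine controls. The contrast between one and two switches parallels that between the entropies of context-free [15] and context-sensitive [16] languages. Counting nodes above a probability threshold is familiar from Tunstall coding [17].

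Section II gives the background, and Section III the properties of the exponents in general POMDPs. Sections IV and V treat one and two switches, and Section VI concludes.

## II. Background

### A. POMDPs and tree policies

We consider finite POMDPs with $M\ge2$ actions, $N\ge2$ observations, rewards in $[0,1]$, discount factor $\gamma\in(0,1)$, and initial belief $x_0$. All these data are rational. The optimal value functions are $V^*$ and $Q^*$, and we write $v^*=V^*(x_0)$ and $V_{\max}=1/(1-\gamma)$. Truncating the horizon computes $Q^*$ to any desired precision.

A *node* $y$ is an action-observation history of positive probability. It has a depth $d(y)$, a belief $x(y)$, and a probability $P(y)$ of its observations given its actions. Its *weight*, and the *gap* of action $u$ at $y$, are
$$w(y)=P(y)\gamma^{d(y)},\qquad g(y,u)=V^*(x(y))-Q^*(x(y),u).$$

A *policy* $h$ is a finite or infinite subtree containing the root, in which each inner node $y$ has all its children along one action $h(y)$. These children have total weight $\gamma w(y)$. Hence, within a policy, any pairwise incomparable nodes at or below $y$ have total weight at most $w(y)$.

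Let $W(h)$ be the expected discounted reward of $h$ when $V^*$ is collected at its leaves, if it has any. Telescoping gives
$$v^*-W(h)=\sum_{y\text{ inner in }h}w(y)\,g(y,h(y)).\tag{1}$$
So the smallest loss of an infinite policy through $y$ is
$$\Delta(y)=\sum_{k<d(y)}w(y_k)\,g(y_k,u_k),$$
where $y_k,u_k$ are the nodes and actions on the path to $y$.

### B. AEMS2 and its exponents

The algorithm uses leaf bounds $0\le\underline V\le V^*\le\bar V\le V_{\max}$. The *contribution* of a node is $c(y)=w(y)[\bar V(x(y))-\underline V(x(y))]$. The *diameter* $\delta(h)$ of a finite policy is the sum of the contributions of its leaves.

At iteration $i$, AEMS2 backs up $\bar V$ through the current tree. It forms the optimistic policy $h_i^\dagger$ by following an action of largest upper bound at every node. It then expands a leaf of $h_i^\dagger$ of largest contribution, adding the children along all actions. Ties may be broken arbitrarily.

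Optimism gives $v^*\le W(h_i^\dagger)+\delta(h_i^\dagger)$, so by (1),
$$\sum_{y\text{ inner in }h_i^\dagger}w(y)\,g(y,h_i^\dagger(y))\le\delta(h_i^\dagger).\tag{2}$$
The same inequality holds for the part of $h_i^\dagger$ rooted at any of its nodes.

Following [1], the *impact* $\alpha(y)$ is the supremum of $\delta(h)$ over finite policies in which $y$ is a leaf of largest contribution. Define
$$Y_\varepsilon=\{y:\alpha(y)\ge\varepsilon,\ \Delta(y)\le\alpha(y)\},\qquad n(\varepsilon)=\min\{i:\delta(h_i^\dagger)\le\varepsilon\}.$$
Thus $n(\varepsilon)$ is the time at which the error certificate $\delta^*=\min_i\delta(h_i^\dagger)$ of [1] reaches $\varepsilon$. The *near-optimality exponent* and the *attained exponent* are
$$\beta=\limsup_{\varepsilon\to0}\frac{\log|Y_\varepsilon|}{\log(1/\varepsilon)},\qquad \beta_{\rm A}=\limsup_{\varepsilon\to0}\frac{\log n(\varepsilon)}{\log(1/\varepsilon)}.$$
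In [1], $\beta$ is the smallest number for which $|Y_\varepsilon|=\tilde O(\varepsilon^{-\beta})$. Our formula is the infimum of these numbers, so it agrees with that definition whenever a smallest one exists. The guarantee of [1] gives $\beta_{\rm A}\le\beta$.

### C. Computability

A real number is *limsup-computable* if it equals $\limsup_e a_e$ for a computable sequence of rationals. These are the $\Pi_2$ reals of [18]. They strictly include the limits of computable sequences, and are closed under multiplication by positive computable reals.

## III. Analysis of the Exponents

We make the following assumption throughout.

**Assumption 1:** There is $\kappa>0$ such that $\bar V(x(y))-\underline V(x(y))\ge\kappa$ at every node.

The uninformed bounds $0$ and $V_{\max}$ always satisfy it. If rewards are positive, it also holds when $\underline V$ is obtained by finitely many iterations of the blind policy heuristic [19] from zero, as described in [1]. In the models of Section V it holds even for the fully converged blind bound.

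Below, $C$ denotes a constant that may depend on the model and the bounds, and may change from line to line. For $\theta\in(0,1]$, let $m_h(\theta)$ count the nodes of $h$ with weight at least $\theta$. These nodes occupy at most $D(\theta)=1+\log\theta/\log\gamma$ depths. Put $\sigma_N=\log N/\log(N/\gamma)$, and fix $t_0\in(\sigma_N,1)$.

**Lemma 2:** For every policy $h$ and $\theta\in(0,1]$:

(a) $m_h(\theta/\lambda)\le C\lambda^{t_0}m_h(\theta)$ for all $\lambda\ge1$. In particular, $m_h(\theta)\le C\theta^{-t_0}$.

(b) If $h$ is finite and each leaf contributes at most $V_{\max}\theta$, then $\delta(h)\le C\theta\, m_h(\theta)$.

*Proof:* Call a node of $h$ a frontier node if its weight is below $\theta$ and its parent's is not. There are at most $Nm_h(\theta)$ of them, and every node of weight below $\theta$ lies at or below one.

For $t\in(\sigma_N,1)$, any distribution $p$ on $N$ points satisfies $\sum_z(\gamma p_z)^t\le\gamma^tN^{1-t}<1$. So the sum of $w^{t_0}$ over the nodes of $h$ at or below $y$ is at most $Cw(y)^{t_0}$. At most $C\lambda^{t_0}$ nodes at or below a frontier node therefore have weight at least $\theta/\lambda$, proving (a).

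For (b), the leaves of weight at least $\theta$ contribute at most $V_{\max}\theta\, m_h(\theta)$. The other leaves have total weight at most $N\theta\, m_h(\theta)$. ■

We next replace the impact by a quantity that does not involve the bounds:
$$F(y)=w(y)\max_{h\ni y}m_h(w(y)),$$
with the maximum over infinite policies. This is a computable rational number, since only finitely many nodes matter. If $y'$ is the ancestor $k$ levels above $y$, Lemma 2(a) gives
$$F(y)\le Cw(y)^{1-t_0},\qquad F(y)\le C\gamma^{(1-t_0)k}F(y').\tag{3}$$
Call a positive function $\varphi$ on nodes a *gauge* if both $\varphi(y)/F(y)$ and its inverse are bounded by a polynomial in $D(w(y))$. Define $Y^\varphi_\varepsilon$ like $Y_\varepsilon$, with $\varphi$ in place of $\alpha$.

**Lemma 3:** The impact $\alpha$ is a gauge. For any two gauges $\varphi,\psi$ and all small $\varepsilon$,
$$|Y_\varepsilon^\varphi|\le[\log(1/\varepsilon)]^C\,(|Y_\varepsilon^\psi|+1).$$

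*Proof:* Lemma 2(b) with $\theta=w(y)$ gives $\alpha(y)\le CF(y)$.

For the other direction, take an infinite policy attaining $F(y)$, and put $\theta=\kappa w(y)/V_{\max}$. Truncate it to the finite policy $h$ whose inner nodes are those of weight above $\theta$, excluding $y$ and its descendants. Then $y$ is a leaf, and every other leaf contributes at most $V_{\max}\theta\le c(y)$.

Some depth of $h$ contains at least $F(y)/[w(y)D(w(y))]$ nodes of weight at least $w(y)$. Each is either a leaf, or has a deepest inner node at or below it, whose children are leaves of total weight above $\gamma\theta$. Thus each accounts for at least $\kappa\gamma\theta$ of the diameter, and $\alpha(y)\ge F(y)/[CD(w(y))]$.

Now let $y\in Y_\varepsilon^\varphi$. The first inequality in (3) implies $D(w(y))=O(\log(1/\varepsilon))$. By the second, there is $k=O(\log\log(1/\varepsilon))$, independent of $y$, such that the ancestor $y'$ lying $k$ levels above $y$ has $\psi(y')\ge\varphi(y)$. Since $\Delta(y')\le\Delta(y)$, we get $y'\in Y_\varepsilon^\psi$. Each $y'$ serves at most $(MN)^k$ nodes, and at most $(MN)^k$ nodes have depth below $k$. ■

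**Proposition 4:** The exponent $\beta$ is limsup-computable, and is the same for all bounds satisfying Assumption 1.

*Proof:* By Lemma 3, any gauge can be used to define $\beta$, and $F$ does not depend on the bounds. Compute a rational $\hat\Delta(y)$ within $F(y)$ of $\Delta(y)$, and let
$$\hat Y_\varepsilon=\{y:F(y)\ge\varepsilon,\ \hat\Delta(y)\le2F(y)\}.$$
This set can be listed, because (3) bounds the depth of its nodes. Moreover, $Y_\varepsilon^F\subseteq\hat Y_\varepsilon\subseteq Y_\varepsilon^{3F}$. Hence $\beta=\limsup_j j^{-1}\log_2|\hat Y_{2^{-j}}|$. ■

The relation between $\beta$ and bound quality was left open in [1]. Proposition 4 shows that informed bounds can change the exponent only if they come arbitrarily close to each other.

We turn to the attained exponent. A problem is *separated with margin $g_0>0$* if it has an infinite policy $h^*$ such that, at each node of $h^*$, every action not chosen by $h^*$ has gap at least $g_0$. Then $h^*$ is the unique optimal policy. Define
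$$\sigma=\inf\Big\{t>0:\sum_{y\in h^*}w(y)^t<\infty\Big\}.\tag{4}$$
The proof of Lemma 2 shows that $\sigma\le\sigma_N<1$.

**Theorem 5:** In a separated problem, $\beta_{\rm A}=\sigma/(1-\sigma)$.

*Proof:* Write $m=m_{h^*}$. Grouping weights into dyadic intervals shows that $\sigma=\limsup_{\theta\to0}\log m(\theta)/\log(1/\theta)$.

For the upper bound, suppose AEMS2 expands $y\notin h^*$, and let $y'$ be its last ancestor in $h^*$. The optimistic action at $y'$ is suboptimal. By (2), the part of the optimistic policy rooted at $y'$ has diameter at least $g_0w(y')$. Lemma 2, applied to this part with weights divided by $w(y')$, bounds the same diameter by $Cw(y')[w(y)/w(y')]^{1-t_0}$. Therefore $d(y)-d(y')$ is bounded by a constant.

It follows that the search tree never has more than $Cm(\theta)$ nodes of weight at least $\theta$. Fix $t\in(\sigma,1)$. When $y$ is expanded at iteration $i$, Lemma 2(b) now gives
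$$\delta(h_i^\dagger)\le Cw(y)m(w(y))\le Cw(y)^{1-t}.$$
Every node expanded before iteration $n(\varepsilon)$ thus has weight at least $(\varepsilon/C)^{1/(1-t)}$. So $n(\varepsilon)\le C\varepsilon^{-t/(1-t)}$, and we let $t\downarrow\sigma$.

For the lower bound, let $h^\dagger$ be the optimistic policy at iteration $n(\varepsilon)$. On each path of $h^*$, take the first node that is a leaf of $h^\dagger$ or at which the two policies disagree. By Assumption 1 and (2), these stopping nodes have total weight at most $C_1\varepsilon$, where $C_1=1/\kappa+1/g_0$.

For any $\theta$, some depth of $h^*$ contains at least $m(\theta)/D(\theta)$ nodes of weight at least $\theta$. Each has been expanded or lies at or below a stopping node. Hence
$$\theta\,[m(\theta)/D(\theta)-n(\varepsilon)]\le C_1\varepsilon.$$
For $\varepsilon=\theta m(\theta)/[2C_1D(\theta)]$, this gives $n(\varepsilon)\ge m(\theta)/[2D(\theta)]$. Along a sequence $\theta\to0$ with $m(\theta)=\theta^{-\sigma+o(1)}$, we have $\varepsilon=\theta^{1-\sigma+o(1)}$, and the result follows. ■

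For example, suppose the optimal policy of a separated problem reads one switch with a sensor of accuracy $p$ until one answer leads by two, and then stops sensing. At depth $2j$ there are $2^j$ undecided nodes, each of weight $[\gamma^2p(1-p)]^j$. Theorem 5 gives
$$\beta_{\rm A}=\frac{\log2}{-\log[2\gamma^2p(1-p)]}.$$
For $p=0.85$ and $\gamma=0.95$ this is about $0.47$, compared with $13.5$ for uniform binary observations.

## IV. One Hidden Switch

### A. Switch models

A *$k$-switch model* has a known mode $q$ in a finite set $\Lambda$, and hidden switches $\omega\in\{\text{on},\text{off}\}^k$. The switches are initially independent and uniform, and never change. Action $u$ yields a reward $R(q,\omega,u)$ and an observation $z$ with probability $o(z\mid q,\omega,u)$. The next mode is a function of $(q,u,z)$. Including the last observation in the state puts the model in standard POMDP form.

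This is an abstraction of the home assistance task of [1], with the mode in the role of the robot's location and without the action that flips a switch.

### B. Computing the attained exponent

Even one switch can have a dense set of possible beliefs, because different sensors may shift the log-odds by incommensurate amounts. We show that a margin forces the optimal policy to be implementable with a single integer counter.

**Theorem 6:** There is an algorithm that, given a separated one-switch model and a rational margin $g_0$ for it, computes $\beta_{\rm A}$ to any requested precision.

*Proof:* Enlarge the mode to record whether an observation has revealed the switch with certainty, and if so its state. The possible observations then depend only on the mode and action.

Give each edge $(q,u,z)$ of the mode graph the increment $\log[o(z\mid q,\text{on},u)/o(z\mid q,\text{off},u)]$, using zero for revealing edges and after revelation. A node has a *configuration* $(q,\ell)$, where $\ell$ is the sum of its increments, and this determines its belief. Configurations of nodes of $h^*$ are called *reached*. Increments are logarithms of rationals, so their order and rational linear relations are decidable.

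*Step 1: Consequences of the margin.* In a fixed mode, $Q^*$ is $V_{\max}$-Lipschitz in the probability that the switch is on. Using the margin, we can therefore compute $\eta,L>0$ and maps $\pi_+,\pi_-$ from modes to actions with these properties:

- Reached configurations $(q,\ell)$ and $(q,\ell')$ with $|\ell-\ell'|\le\eta$ have the same optimal action.
- At a reached configuration with $\pm\ell\ge L$, the optimal action is $\pi_\pm(q)$.

The maps $\pi_\pm$ are found by approximating $Q^*$ at $\ell=\pm\infty$. Approximating $Q^*$ also finds the optimal action at any reached configuration.

Call a reached configuration *$\pm$-settled* if $h^*$ follows $\pi_\pm$ there and at all its descendants, and *unsettled* if neither holds. We use two facts.

(A) Reached configurations in the same mode with $|\ell-\ell'|\le\eta$ have the same optimal continuation. This follows by induction, since corresponding successors are reached and equally far apart.

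(B) If $0<|\tau|\le\eta$ and $(q,\ell+k\tau)$ is reached for every integer $k\ge0$, then $(q,\ell)$ is settled with the sign of $\tau$. This follows from (A) by letting $k\to\infty$.

*Step 2: Excursions.* Let $G$ be $|\Lambda|$ times the largest absolute increment, and call $[-L-2G,L+2G]$ the *window*. An upper excursion is a path segment of $h^*$ that leaves the window upward and ends on first returning. It stays at or above $L+G$, so it follows $\pi_+$.

Erase the simple cycles of its walk in the mode graph as they close. Let $a_1,\dots,a_r$ be their increment sums, and $S_i=a_1+\dots+a_i$. At any time, the displacement of $\ell$ is some $S_i$ plus the sum along a simple path. Hence $S_i\ge-2G$ for all $i$, and $S_r\le2G$.

Suppose $i<j$, $a_i>0>a_j$, and $a_i/a_j$ is irrational. Choose positive integers $p,p'$ with $\tau=pa_i+p'a_j\in(0,\eta]$. Insert $kp$ copies of cycle $i$ and $kp'$ copies of cycle $j$ where these cycles close. The new walk stays at or above $L$, so it is also a path of $h^*$. Its endpoint is shifted by $k\tau$. By (B), the original endpoint is $+$-settled.

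Consider therefore an excursion whose endpoint is not $+$-settled. All its nonzero $a_i$ from the first positive one to the last negative one are commensurate. The terms before the first positive one are nonpositive, with sum at least $-2G$. Those after the last negative one are nonnegative, with sum at most $4G$. Since there are finitely many simple cycles, the number of nonzero terms in these last two groups has a computable bound.

For each commensurability class of nonzero simple-cycle sums, take the positive generator of the group it spans. Let $A$ be the set of these generators, or $\{\log2\}$ if there are none. We have shown that every displacement during such an excursion lies in
$$E_0=\bigcup_{a\in A}(\Phi_0+a\mathbb Z),$$
for a computable finite set $\Phi_0\ni0$. By symmetry, we may take $E_0$ to cover also the lower excursions whose endpoints are not $-$-settled.

*Step 3: Unsettled configurations.* A path to an unsettled configuration contains only unsettled configurations. Suppose two of them share a mode and differ by $\tau$, with $|\tau|\le\eta$. By (A), the segment between them can be repeated indefinitely, so (B) forces $\tau=0$.

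A shortest such path therefore visits the window at most $|\Lambda|[1+(2L+4G)/\eta]$ times. Between visits, $\ell$ changes by one increment or by an element of the finite set $E_0\cap[-G,G]$. So the unsettled values of $\ell$ inside the window lie in a computable finite set $\Phi_1\ni0$.

An unsettled configuration above the window lies on an excursion whose endpoint is not $+$-settled, since otherwise it would itself be $+$-settled. The case below the window is symmetric. Thus all unsettled configurations have $\ell\in E=\Phi_1+E_0$, a finite union of progressions $f+a\mathbb Z$ with $a\in A$.

*Step 4: A one-counter description.* While $\ell=f+aj\in E$, store $(q,f,a)$ in a finite control and $j$ in a signed counter. After an increment, membership in a progression with the same $a$ does not depend on $j$, and changes $j$ by a constant. Membership in a given progression with a different $a$ holds for at most one, computable, value of $j$. So outside a computable finite range, the update and the optimal action depend only on the control and the sign of $j$. Inside that range we tabulate them.

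When $\ell$ leaves $E$, the configuration is settled, and we continue with $\pi_+$ or $\pi_-$. If these maps generate different trees from the current mode, they first differ at a depth below $|\Lambda|$. Computing the optimal action there identifies the correct map. For large $|j|$, its sign is that of $j$.

We have constructed a deterministic pushdown automaton for the nodes of $h^*$, viewed as words of edges. Convert it to an unambiguous context-free grammar [20].

*Step 5: The series.* We have $w=(w_{\rm on}+w_{\rm off})/2$, where $w_\omega$ is the product of $\gamma\, o(z\mid q,\omega,u)$ along the word. So the series in (4) converges exactly when both $\sum w_{\rm on}^t$ and $\sum w_{\rm off}^t$ do.

Fix a rational $t>0$. As in [15], each of these sums is the start variable's value in the least solution over $[0,\infty]$ of the grammar's polynomial system. The coefficients are real algebraic numbers. After removing letters of weight zero and useless variables, the sum is finite exactly when the system has a finite nonnegative solution. This is decidable by Tarski's theorem [21]. Bisection computes $\sigma$, and Theorem 5 gives $\beta_{\rm A}$. ■

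The theorem includes separated fully observable finite MDPs, in which the switch plays no role.

## V. Two Hidden Switches

We now use the log-odds of two switches as two counters. We first build a suitable machine, and then a model in which acting optimally runs it.

### A. A machine with a prescribed density

A two-counter machine has instructions that increment a counter, decrement it, or branch on whether it is zero. We allow some instructions to be *marked*, and write $\mu_j$ for the number of marked steps among the first $j$. Universality alone does not control $\mu_j/j$, because the usual simulation has exponential overhead.

**Lemma 7:** From a program for a rational sequence $a_e\in[0,1]$, one can construct a marked two-counter machine that runs forever from zero counters, never decrements zero, and satisfies
$$\limsup_j\mu_j/j=\limsup_e a_e.$$

*Proof:* Use Minsky's simulation of a register program [22], which stores registers $r_1,r_2,\dots$ as $X=2^{r_1}3^{r_2}5^{r_3}7^{r_4}\cdots$. A register instruction multiplies, divides, or tests divisibility by a prime, by moving $X$ to the second counter and back. It takes $cX+O(1)$ steps, where $c>0$ depends only on the instruction.

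A *spike* transfers $r_1$ to $r_2$ one unit at a time, and then transfers it back. Suppose it starts with $(r_1,r_2,r_3,r_4)=(\rho,0,e,i)$ and all other registers zero. Summing geometric series, it takes
$$(c_0+o(1))\,3^\rho5^e7^i\tag{5}$$
steps as $\rho\to\infty$, uniformly in $e,i$, for a constant $c_0>0$. The program has two copies of the spike routine. All machine instructions in one copy are marked, and nothing else is.

The program runs in stages $e=1,2,\dots$, with $r_3=e$. Stage $e$ performs spikes $i=0,\dots,e-1$, with
$$r_4=i,\qquad r_1=J_e^2-\lfloor i\log_37\rfloor,$$
and uses the marked copy when $i\ge(1-a_e)e$. Between spikes, a subroutine computes $\lfloor i\log_37\rfloor$ and the marking decision. The decision is kept in the finite control, $r_1$ is adjusted, and the work registers are cleared.

We take $J_e$ to be $e$ plus the total number of register instructions this subroutine needs in stages $1,\dots,e$. This does not depend on $r_1$. The stage begins by finding $J_e$ in a dry run and loading $J_e^2$ into $r_1$, and ends by clearing $r_1$ and $r_4$.

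Outside its spikes, the stage executes $O(J_e^2)$ register instructions, with $r_1\le J_e^2$, $r_2=0$, and all other registers $O(J_e)$. These cost $2^{J_e^2+O(J_e)}=o(3^{J_e^2})$ steps. By (5), spike $i$ costs
$$(c_0+o(1))\,3^{J_e^2}\,5^e\,3^{\{i\log_37\}},$$
where braces denote the fractional part. By equidistribution of the multiples of an irrational number, the averages of $3^{\{i\log_37\}}$ converge to a positive limit. Since $J_e$ is strictly increasing, all earlier stages take negligible time compared with stage $e$.

So at the end of stage $e$, its marked spikes make up a fraction $a_e+o(1)$ of all steps so far, and its unmarked spikes a fraction $1-a_e+o(1)$. The ratio $\mu_j/j$ increases only at marked steps. At a marked step of stage $e$, all unmarked spikes of that stage are complete, so $\mu_j/j\le a_e+o(1)$. The two upper limits are therefore equal. ■

### B. POMDP model of the machine

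Fix $\gamma,M,N$, and choose $K\ge1$ with $\gamma^{K+2}V_{\max}\le1/24$. The model has a *sink*, consisting of two modes that alternate forever. Each machine instruction becomes a block of $K+2$ steps:

1. *Operation.* An increment or decrement of counter $i$ reads switch $i$ through a sensor that is correct with probability $2/3$. The block continues if the reading is "on" for an increment, or "off" for a decrement. Otherwise the model enters the sink. For a test of counter $i$, action 1 claims that the counter is zero, and pays 1 if switch $i$ is off and 0 if it is on. Action 2 claims that it is positive, and pays $5/12$. Any other action makes the latter claim and pays 0.
2. *Coin.* An observed coin, independent of the switches, lets the block continue with probability $1/2$ after an increment, $1$ after a decrement, and $1/3$ after a test. Otherwise the model enters the sink.
3. *Delay.* After $K$ idle steps, the block of the next instruction begins. For a test, the mode remembers the claim, which selects the next instruction.

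Wherever it is not specified, the observation is constant. Outside test operations, action 1 pays 1 and the other actions pay 0, except that actions 1 and 2 exchange roles in the second sink mode. Finally, we modify the idle steps of marked blocks in one of two ways:

- In the *tied model*, all $M$ actions pay 1.
- In the *noisy model*, the observation is uniform on $N$ symbols.

Assumption 1 holds whenever $\underline V$ is at most the value of the best constant action, as the blind bound is. Indeed, from any mode, the model is in the sink after $K+3$ steps with probability at least $1/3$. There a constant action misses every second reward, so it loses at least $\gamma^{K+4}/3$.

### C. The possible exponents

**Theorem 8:** Fix a rational $\gamma\in(0,1)$.

(a) The near-optimality exponents of finite rational POMDPs with discount factor $\gamma$ are exactly the nonnegative limsup-computable numbers. Each such number below $\log M/\log(1/\gamma)$ is attained by a two-switch model with $M$ actions and two observations.

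(b) For fixed $M,N\ge2$, the attained exponents of separated problems are exactly the limsup-computable numbers in $[0,\log N/\log(1/\gamma)]$. Each is attained by a two-switch model with margin $1/24$.

*Proof:* Necessity in (a) is Proposition 4. In (b), Theorem 5 gives $\beta_{\rm A}\le\sigma_N/(1-\sigma_N)=\log N/\log(1/\gamma)$. It also allows us to use uninformed bounds and a fixed tie-breaking rule. Then $n(2^{-j})$ is computable, so $\beta_{\rm A}$ is limsup-computable.

For sufficiency, take the machine of Lemma 7 and write $a=\limsup_e a_e$. Call a node *live* if it is outside the sink and $\Delta(y)=0$. We claim that a live node after $j$ blocks represents the machine after $j$ steps: the instruction is correct, the switches are independent, and the odds that switch $i$ is on are $2^{c_i}$, where $c_i$ is counter $i$.

We argue by induction. Increments and decrements preserve the claim by Bayes' rule. At a test, action 1 has expected reward $1/(1+2^{c_i})$. This is $1/2$ if $c_i=0$, and at most $1/3$ otherwise. So the correct one of actions 1 and 2 leads all other actions by at least $1/12$ in immediate reward. The choice has no further effect until the next block, so it changes the discounted future value by at most $\gamma^{K+2}V_{\max}\le1/24$. The correct action is therefore optimal with margin $1/24$, proving the claim.

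At all other steps, actions do not affect the future and every gap is 0 or 1. In particular, the noisy model is separated with margin $1/24$.

If both switches are on, each block is survived with probability exactly $1/3$. This state has prior probability $1/4$, and posterior probability in $[1/4,1]$ at a live node. By Bayes' rule, $P(y)$ is then between $1/4$ and $1$ times its value given that both switches are on. Put $\nu=\gamma^{K+2}/3$.

*The tied model.* After $j$ blocks there are $M^{K\mu_j}$ live nodes, with weights in $[\nu^j/4,\nu^j]$. Every infinite policy consists of a single path outside the sink, from which at most one sink path branches off per step. Hence $m_h(\theta)\le D(\theta)^2$, and $\varphi=w/25$ is a gauge.

The first suboptimal action on a path to $y$ adds at least $w(y)/24$ to $\Delta(y)$. So $Y_\varepsilon^\varphi$ consists of the nodes with $\Delta(y)=0$ and $w(y)\ge25\varepsilon$. For $j=\lfloor\log\varepsilon/\log\nu\rfloor$, their number lies between $M^{K\mu_j}/C$ and $Cj^2M^{K\mu_j}$. Lemma 3 gives
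$$\beta=a\,\frac{K\log M}{\log(1/\nu)}.\tag{6}$$

*The noisy model.* After $j$ blocks there are $N^{K\mu_j}$ live nodes, with weights within a factor 4 of $\nu^jN^{-K\mu_j}$. Each accounts for boundedly many nodes in the next block and boundedly many sink paths, along which weights decay geometrically. So the series in (4) converges exactly when $\sum_jN^{K\mu_j(1-t)}\nu^{jt}$ does. The root test and Theorem 5 give
$$\beta_{\rm A}=a\,\frac{K\log N}{\log(1/\nu)}.\tag{7}$$

The coefficients of $a$ in (6) and (7) are computable. As $K\to\infty$, they tend to $\log M/\log(1/\gamma)$ and $\log N/\log(1/\gamma)$. Given a limsup-computable target below the relevant limit, choose $K$ so that the coefficient exceeds it. Their ratio is a limsup-computable number in $[0,1]$, which Lemma 7 realizes as $a$. Letting $M$ grow completes (a). The upper endpoint in (b) is attained by the sink alone, with uniform observations. ■

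Thus some individual models have an exponent that is not even the limit of a computable sequence. Estimation remains impossible when the exponent is known to be one of two given rationals.

**Corollary 9:** Fix $\gamma$, $M$, and a rational $b$ with $0<b<\log M/\log(1/\gamma)$. No algorithm, given a two-switch model with $\beta\in\{0,b\}$, outputs an infinite sequence of guesses that is eventually always correct. The same holds for $\beta_{\rm A}$ on two-switch models with margin $1/24$, when $0<b<\log N/\log(1/\gamma)$.

*Proof:* Choose $K$ and a computable $a\in(0,1)$ for which (6), respectively (7), equals $b$. Given a program enumerating a set, let $a_e\in[0,1]$ approximate $a$ within $1/e$ if a new element appears at step $e$, and let $a_e=0$ otherwise. The resulting model is computable from the program. Its exponent is 0 if the set is finite, and $b$ otherwise. Finiteness of an enumerated set is $\Sigma_2$-complete, so by the limit lemma it cannot be decided by eventually correct guesses [23]. ■

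With $\gamma=0.95$ and seven actions, as in [1], one cannot distinguish $\beta=0$ from $\beta=37$. In particular, neither the average branching factor nor any other computable statistic of growing search trees gives a consistent estimator on this class. This does not prevent such statistics from being informative on a particular task.

The result for $\beta_{\rm A}$ is also stable in the rewards. Changing each by at most $(1-\gamma)/100$ changes $Q^*$ by at most $1/100$. This preserves $h^*$, separation, and therefore $\beta_{\rm A}$.

## VI. Conclusions and Future Work

We characterized the near-optimality exponents of finite rational POMDPs, and the exponents that AEMS2 attains on separated problems. Two static hidden switches produce every possible value and make estimation impossible. With one switch and a known margin, the attained exponent is computable.

Several cases remain open. We do not know whether $\beta$ is computable with one switch, or whether $\beta_{\rm A}$ remains so without a margin. For fixed $M$ and $N$, we have not determined which values of $\beta$ above $\log M/\log(1/\gamma)$ occur. Finally, by Proposition 4, any improvement of $\beta$ through better heuristics must come from bounds that violate Assumption 1, which makes those bounds a natural next subject.
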